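\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }
\def\C{\mathbb{C}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\Edet}{Edet}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Solvability of Polynomial Systems with Singular Leading Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Huang, Ling and Qi proved that $n$ polynomial equations of degree $m-1$ in $n$ complex unknowns have a solution, whatever their lower-order terms, if the E-determinant of the leading tensor is nonzero. This hypothesis excludes a hypersurface of tensors. We show that, for fixed $m\ge3$ and $n\to\infty$, the set which really has to be excluded has codimension $\Theta(n^{m-1})$. Moreover, for large $n$ and for leading tensors outside a set whose codimension has this order, every system has at least $(1-e^{-n/(3(m-1))})(m-1)^n$ solutions, counted with multiplicity. We also show that a general tensor with zero E-determinant still guarantees solvability for all $m,n\ge3$, except possibly for $(m,n)=(3,3),(3,4),(4,3)$. We do not obtain explicit equations for the exceptional sets.

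\medskip
\noindent{\bf Key words:}\hspace{2mm} Tensor, determinant, polynomial system, solvability, solutions at infinity
\end{abstract}

\section{Introduction}

The determinant of a tensor arose from the eigenvalue theory of Qi \cite{q05} and Lim \cite{lim}. Let ${\cal T}=(t_{i_1\ldots i_m})$ belong to the space $\mathbb{T}(\C^n,m)$ of complex tensors of order $m$ and dimension $n$, and let ${\cal T}\mathbf{x}^{m-1}$ be the vector with entries $\sum t_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. Hu, Huang, Ling and Qi \cite{hhlq} called the resultant of these $n$ forms the {\em E-determinant} $\Edet({\cal T})$, and extended many properties of the matrix determinant to it. Their solvability theorem \cite[Section 3]{hhlq} underlies their results on compositions, block tensors and triangular tensors. It says that if $\Edet({\cal T})\neq0$, then
\begin{equation}\label{sys}
{\cal T}\mathbf{x}^{m-1}={\cal B}^{m-1}\mathbf{x}^{m-2}+\cdots+{\cal B}^3\mathbf{x}^2+A\mathbf{x}+\mathbf{b}
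\end{equation}
has a solution in $\C^n$ for all tensors ${\cal B}^j\in\mathbb{T}(\C^n,j)$, all matrices $A$ and all vectors $\mathbf{b}$. For matrices the hypothesis is also necessary. We ask how far it is from being necessary when $m\ge3$.

Much has been learned since \cite{hhlq}. Shao, Shan and Zhang \cite{ssz} proved the composition formula conjectured there. Yan, Ling, Ling and He \cite{yllh} obtained real solutions of (\ref{sys}) for a class of structured leading tensors. Do\u{g}an, Tsigaridas and Zafeirakopoulos \cite{dtz} expressed the order of vanishing of $\Edet$ at a tensor through the projective degrees of the associated rational map. Solutions lost at infinity and values omitted by polynomial maps have also been studied, see \cite{eh,mo} and references therein. To our knowledge, however, the only bound so far for the codimension of the set of complex tensors admitting an unsolvable system (\ref{sys}) is the bound $1$ which follows from \cite{hhlq}. We shall work with the following invariant.

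\begin{Definition}\label{def-sol}
The {\em solvability number} $\sol({\cal T})$ is the least number of solutions in $\C^n$ of a system {\rm(\ref{sys})} with leading tensor ${\cal T}$. Solutions are counted with multiplicity, and an infinite solution set counts as $\infty$.
\end{Definition}

Thus $\sol({\cal T})\ge1$ is exactly the conclusion of the solvability theorem. Sections 2 and 3 collect basic facts and set up a first-order deformation argument.

In Section 4, we prove for $m\ge3$ that a general tensor with $\Edet({\cal T})=0$ satisfies
$$\sol({\cal T})\ge (m-1)^n-n\binom{n+m-2}{n}+n-1.$$
The right side is positive for all $m,n\ge3$ other than $(m,n)=(3,3),(3,4),(4,3)$.

Sections 5 and 6 contain the two estimates needed for more degenerate tensors. They bound the order of contact at infinity and the topological degree.

Our main result, Theorem \ref{thm-main}, is proved in Section 7. For fixed $m\ge3$ and large $n$, the inequality
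$$\sol({\cal T})\ge\bigl(1-e^{-n/(3(m-1))}\bigr)(m-1)^n$$
holds outside a closed subset of $\{\Edet=0\}$ whose codimension in $\mathbb{T}(\C^n,m)$ is at least $\kappa_m n^{m-1}$, where $\kappa_m>0$. The order $n^{m-1}$ is best possible, even if only one solution is required.

Section 8 applies this to tensors with prescribed entries or null vectors, and Section 9 lists what remains open.

The strategy of applying Macaulay's growth theorem to the tangent space of an exceptional locus comes from Green's work on the Noether--Lefschetz locus \cite{g2}. The use of multiplier ideals follows Ein and Lazarsfeld \cite{el} and Ein, Lazarsfeld, Smith and Varolin \cite{elsv}.

We use the following notation. Throughout, $n\ge2$ and $d:=m-1\ge2$. We put $S:=\C[x_1,\ldots,x_n]$ and $R:=S[x_0]$, and write $S_k$, $R_k$ for their parts of degree $k$. The number of lower-order coefficients in (\ref{sys}), after collecting terms, is
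$$L:=\dim R_{d-1}^n=n\binom{n+d-1}{n}.$$
The Jacobian matrix of a tuple $G$ of forms is $G'$. The topology is the Zariski topology. A property holds for a {\em general} point of an irreducible variety if it holds outside a proper closed subset, and for a {\em very general} point if it holds outside countably many such subsets. A tensor is {\em singular} if its E-determinant is zero.

\section{Basic Properties of the Solvability Number}

The map ${\cal T}\mapsto T=(t_1,\ldots,t_n):={\cal T}\mathbf{x}^{d}$ is a linear surjection onto $S_d^n$. Taking preimages preserves codimension, so we work with $T$ from now on. A {\em completion} of $T$ is a tuple $F\in R_d^n$ with $F|_{x_0=0}=T$. The systems (\ref{sys}) are the systems $F(1,\mathbf{x})=\mathbf{0}$. Hence $\sol(T)$ is the minimum of
$$z(F):=\dim_\C S/\langle F(1,\mathbf{x})\rangle$$
over all completions. For $T\ne0$, the {\em topological degree} $\deg T$ is the number of points in a general fiber of the rational map $T:\PP^{n-1}\dashrightarrow\PP^{n-1}$. It is zero if this map is not dominant.

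\begin{Proposition}\label{prop-basic}
The following hold.
\begin{itemize}
\item[(i)] If $\Edet(T)\ne0$, then $\sol(T)=d^n$.
\item[(ii)] For every real $a$, the sets $\{F:z(F)<a\}$ and $\{T:\sol(T)<a\}$ are constructible.
\item[(iii)] The set $\{T:\sol(T)=0\}$ has codimension at most $\binom{n+d-1}{d}-n+1$.
\end{itemize}
\end{Proposition}

\pf (i) A completion has no zero on the hyperplane $x_0=0$ of $\PP^n$. So it has finitely many zeros, and B\'ezout's theorem applies.

(ii) By generic freeness, $z$ is constant on a dense open subset of every irreducible subvariety of $R_d^n$. So the first set is constructible. The second set is its image.

(iii) If $\sum a_it_i=0$ and $\sum a_ib_i\neq0$, then $T(\mathbf{x})=\mathbf{b}$ has no solution. The linearly dependent $n$-tuples in $S_d$ form a variety of the stated codimension. \ep

The next lemma is a special case of the theorems of Macaulay and Green, see \cite{g1} and \cite[Theorems 4.2.10 and 4.2.12]{bh}.

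\begin{Lemma}\label{lem-mg}
Let $I$ be a homogeneous ideal of a polynomial ring $K$ over $\C$, and suppose that $\dim(K/I)_d\le\binom{\rho+d-1}{d}$ for an integer $\rho\ge1$. Then,
\begin{itemize}
\item[(i)] $\dim(K/I)_k\le\binom{\rho+k-1}{k}$ for all $k\ge d$;
\item[(ii)] $\dim(K/\langle I,y\rangle)_d\le\binom{\rho+d-2}{d}$ for a general linear form $y$.
\end{itemize}
\end{Lemma}

We also need a standard way of counting conditions one form at a time; compare \cite{ts}.

\begin{Lemma}\label{lem-count}
Let $\mathbb{V}$ be a finite-dimensional vector space and $\mathbb{Y}\subseteq\mathbb{V}^k$ a constructible set. Attach to every tuple $(v_1,\ldots,v_{i-1})$, $1\le i\le k$, a closed subset of $\mathbb{V}$ which is empty or has codimension at least $a$. Suppose that at every point of $\mathbb{Y}$ there are at least $b$ indices $i$ for which $v_i$ lies in the subset attached to $(v_1,\ldots,v_{i-1})$. Then $\codim\mathbb{Y}\ge ab$.
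\end{Lemma}

\pf We may assume that $\mathbb{Y}$ is irreducible and locally closed. Let $\mathbb{Y}_i$ be its projection to the first $i$ factors, and let $a_i$ be the codimension in $\mathbb{V}$ of a general fiber of $\mathbb{Y}_i\to\mathbb{Y}_{i-1}$. Then $\codim\mathbb{Y}=\sum a_i$. Choose $v_1,v_2,\ldots$ successively, each general in its fiber. Whenever $a_i<a$, we can take $v_i$ outside the attached subset. So $a_i\ge a$ for at least $b$ indices. \ep

\section{Arcs and Tangent Spaces}

An {\em arc} is a vector $\gamma$ with entries in $\C[[s]]$ and $\gamma(0)\ne\mathbf{0}$. The order of a vector of power series is the least order in $s$ of its entries.

\begin{Definition}\label{def-adm}
Let $G$ be an $n$-tuple of forms of degree $d$ in $q$ variables. A linear space $\mathbb{V}$ of such tuples is {\em admissible} for $G$ if the following holds. For every $D\ge1$, every arc $\gamma$ with $G(\gamma)\equiv\mathbf{0}\pmod{s^D}$ and every $\dot G\in\mathbb{V}$, there is $\dot\gamma\in\C[[s]]^q$ such that
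\begin{equation}\label{lift}
\dot G(\gamma)+G'(\gamma)\dot\gamma\equiv\mathbf{0}\pmod{s^D}.
\end{equation}
\end{Definition}

\begin{Lemma}\label{lem-adm}
Let $\mathbb{Y}$ be an irreducible locally closed set of such tuples. For very general $G\in\mathbb{Y}$, the tangent space of $\mathbb{Y}$ at $G$ is admissible for $G$.
\end{Lemma}

\pf We may assume that $\mathbb{Y}$ is smooth. Fix $D$, and partition
$$\{(G,\gamma)\in\mathbb{Y}\times(\C[s]/\langle s^D\rangle)^q\;:\;G(\gamma)=\mathbf{0}\}$$
into finitely many smooth irreducible locally closed pieces. By generic smoothness, there is a dense open subset of $\mathbb{Y}$ over which each piece is empty or projects submersively. For $G$ in this subset and any $\gamma$ above it, each tangent vector $\dot G$ lifts to a vector $(\dot G,\dot\gamma)$ tangent to the piece containing $(G,\gamma)$. Differentiating $G(\gamma)=\mathbf{0}$ gives (\ref{lift}). Now intersect these open subsets over all $D$. \ep

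\begin{Lemma}\label{lem-smith}
Let $J$ be a square matrix over $\C[[s]]$. If $Ju\equiv\mathbf{0}\pmod{s^D}$ for a column $u$ with $u(0)\ne\mathbf{0}$, then $\ell J\equiv\mathbf{0}\pmod{s^D}$ for a row $\ell$ with $\ell(0)\ne\mathbf{0}$.
\end{Lemma}

\pf Both conditions say that some diagonal entry of the Smith normal form of $J$ is divisible by $s^D$. \ep

An arc $\gamma=(\gamma_0,\ldots,\gamma_n)$ is an {\em arc at infinity} if $1\le\ord\gamma_0<\infty$. After renumbering $x_1,\ldots,x_n$ and dividing by a unit, we always assume $\gamma_n=1$. If $z(F)<\infty$, then $F(\gamma)\neq\mathbf{0}$, since otherwise $\gamma/\gamma_0$ would be a nonconstant solution over $\C((s))$.

\begin{Proposition}\label{prop-Q}
Let $F\in R_d^n$ with $z(F)<\infty$. Suppose that $F$ has an admissible space whose image in $S_d^n$ has codimension at most $c$. Let $\gamma$ be an arc at infinity, put $\nu:=\ord\gamma_0$ and $D:=\ord F(\gamma)$, and assume $D>\nu$. Then there is a row $\ell\in\C[[s]]^n$ with
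\begin{equation}\label{ell}
\ell(0)\ne\mathbf{0},\qquad \ell F'(\gamma)\equiv\mathbf{0}\pmod{s^{D-\nu}}.
\end{equation}
Moreover, the spaces
$$Q_k:=\{\ell\,G(\gamma)\bmod s^{D-\nu}\;:\;G\in R_k^n\}\subseteq\C[s]/\langle s^{D-\nu}\rangle$$
satisfy $\dim (Q_d/\gamma_0Q_{d-1})\le c$.
\end{Proposition}

\pf Let $J$ consist of the columns of $F'(\gamma)$ belonging to $x_0,\ldots,x_{n-1}$. Differentiating $F(\gamma)$ with respect to $s$ gives
$$J\cdot\frac{\mathrm{d}}{\mathrm{d}s}(\gamma_0,\ldots,\gamma_{n-1})^T\equiv\mathbf{0}\pmod{s^{D-1}}.$$
The column here has order at most $\nu-1$. Dividing it by the largest possible power of $s$ and using Lemma \ref{lem-smith}, we get $\ell$ with $\ell(0)\ne\mathbf{0}$ and $\ell J\equiv\mathbf{0}\pmod{s^{D-\nu}}$. By Euler's identity, the last column of $F'(\gamma)$ is a combination of the others modulo $s^D$. This proves (\ref{ell}).

Let $\mathbb{V}$ be the admissible space. By (\ref{lift}) and (\ref{ell}), it lies in the kernel of $R_d^n\to Q_d$. So $Q_d/\gamma_0Q_{d-1}$ is a quotient of $R_d^n/(\mathbb{V}+x_0R_{d-1}^n)$, which has dimension at most $c$. \ep

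\section{General Singular Tensors}

Every singular matrix is the coefficient matrix of an inconsistent linear system. We now show that higher order tensors behave differently.

\begin{Theorem}\label{thm-gen}
Let $m\ge3$ and $n\ge2$. A general singular tensor in $\mathbb{T}(\C^n,m)$ satisfies
$$\sol({\cal T})\ge d^n-L+n-1.$$
\end{Theorem}

\pf The singular tuples $T$ form an irreducible hypersurface. A general one has a single zero $P\in\PP^{n-1}$, and $T'$ has rank $n-1$ there. Indeed, vanishing on a subscheme of length two imposes $2n$ linear conditions on $T$, while such subschemes depend on $2n-2$ parameters.

Suppose that the theorem is false. By Proposition \ref{prop-basic}, some irreducible locally closed set of tuples $F$ with $z(F)<d^n-L+n-1$ dominates the hypersurface. Take a very general $F$ in it. By Lemma \ref{lem-adm} and generic smoothness, Proposition \ref{prop-Q} applies with $c=1$.

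We may assume that $x_n\ne0$ at $P$. Some $n-1$ entries of $F$ define near $P$ a smooth curve transversal to $x_0=0$. Parametrize it by $\gamma=(s,\gamma_1,\ldots,\gamma_{n-1},1)$. Then $\nu=1$, and $D=\ord F(\gamma)$ is the intersection multiplicity at $P$. The zero set of $F$ in $\PP^n$ is finite, so B\'ezout's theorem gives
\begin{equation}\label{Dlarge}
D=d^n-z(F)\ge L-n+2\ge d+2.
\end{equation}

Put $w:=\dim Q_{d-1}$. We first show that
\begin{equation}\label{wsmall}
w\le L-n-1.
\end{equation}
By (\ref{ell}), the $n+1$ columns of $F'$ lie in the kernel of $R_{d-1}^n\to Q_{d-1}$. If they were linearly dependent, $F$ would be invariant under translation along a vector $\mathbf{a}\ne\mathbf{0}$. For $[\mathbf{a}]\ne P$, it would vanish on the line through $[\mathbf{a}]$ and $P$. For $[\mathbf{a}]=P$, we would have $F'(\mathbf{a})=F'(\mathbf{0})=0$. Both are impossible, and (\ref{wsmall}) follows.

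Since $\gamma_n=1$, we have $Q_0\subseteq Q_1\subseteq\cdots$, and $Q_0$ contains a unit $u$. As $\dim(Q_d/sQ_{d-1})\le1$, every nonunit of $Q_d$ lies in $sQ_{d-1}$. Thus, if a nonzero element of $Q_d$ has order $j\ge1$, then some element of $Q_{d-1}$ has order $j-1$. The nonzero elements of $Q_{d-1}$ have exactly $w$ distinct orders. Consequently these orders are $0,1,\ldots,w-1$, and nonzero elements of $Q_d$ have order at most $w$.

Next, there is a linear form $y$ with $2\le v:=\ord y(\gamma)\le d$. Otherwise $\gamma$ would agree with its linear part modulo $s^{d+1}$. By (\ref{Dlarge}), the restriction of $F$ to the tangent line would vanish to order greater than $d$, hence identically, which is impossible.

The element $y(\gamma)u\in Q_1\subseteq Q_{d-1}$ has order $v<D-1$, so $v\le w-1$. Hence $Q_{d-1}$ contains an element of order $w+1-v$. Its product with $y(\gamma)$ lies in $Q_d$, and has order $w+1$ unless $w+1\ge D-1$. Therefore $D\le w+2\le L-n+1$, contradicting (\ref{Dlarge}). \ep

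\begin{Corollary}\label{cor-gen}
Let $m,n\ge3$ and $(m,n)\notin\{(3,3),(3,4),(4,3)\}$. For a general singular tensor ${\cal T}$, every system {\rm(\ref{sys})} has a solution.
\end{Corollary}

\pf It suffices that $L<d^n$. Passing from $n$ to $n+1$ multiplies $L$ by $(n+d)/n\le d$. So it is enough to check $(d,n)=(2,5)$, $(d,n)=(3,4)$, and $n=3$ with $d\ge4$. The inequalities are $30<32$, $60<81$ and $(d+1)(d+2)<2d^2$. \ep

\begin{Remark}\label{rmk-gen}
{\em The word ``general'' cannot be replaced by the condition that $T$ has a single simple zero. The system
$$x_1x_n^{d-1}=1,\qquad x_{i+1}x_n^{d-1}=x_i^d\quad(1\le i\le n-2),\qquad x_{n-1}^d=0,$$
a variant of the well-known extremal examples for the Nullstellensatz \cite{ko}, satisfies this condition and has no solution. Some restriction on $(m,n)$ is needed as well. For $(m,n)=(3,2)$, a singular $T$ has dependent entries or is equivalent to $(x_1x_2,x_1^2)$, so $\sol(T)=0$.}
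\end{Remark}

\section{The Order of Contact at Infinity}

In higher codimension, $T$ may have nonreduced zeros and zero sets of positive dimension. We begin with an estimate which is not affected by this. Its proof uses the chain of multiplier ideals studied in \cite{elsv}.

\begin{Lemma}\label{lem-mult}
Let $F\in R_d^n$ with $z(F)<\infty$, and let $\gamma$ be an arc at infinity. Put $\nu:=\ord\gamma_0$ and $D:=\ord F(\gamma)$. Then the numbers $\ord g(\gamma)$, $g\in R_{nd}$, take at least $D/\nu-1$ distinct values smaller than $D-\nu$.
\end{Lemma}

\pf Let $\mathfrak{a}$ be the ideal sheaf of $F$ on $\PP^n$. Take a log resolution $\mu:X\to\PP^n$ with $\mathfrak{a}{\cal O}_X={\cal O}_X(-E)$. For rational $t\ge0$, the multiplier ideal is ${\cal J}_t:=\mu_*{\cal O}_X(K_{X/\PP^n}-\lfloor tE\rfloor)$. We use two known facts.
\begin{itemize}
\item Skoda's theorem \cite[Theorem 9.6.21]{la} gives ${\cal J}_n\subseteq\mathfrak{a}$.
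\item Since $\mathfrak{a}(d)$ is globally generated, Nadel's theorem \cite[Corollary 9.4.15]{la} gives $H^i(\PP^n,{\cal J}_t(k))=0$ for $i>0$ and $k+n+1>td$.
\end{itemize}
For $t\le n$, the second fact shows that ${\cal J}_t$ is $nd$-regular. So ${\cal J}_t(nd)$ is globally generated \cite[Theorem 1.8.3]{la}. Hence the order $o(t)$ of ${\cal J}_t$ along $\gamma$ equals $\ord g(\gamma)$ for some $g\in R_{nd}$. The function $o$ is nondecreasing, with $o(0)=0$ and $o(n)\ge D$.

Let $q$ be a positive integer not smaller than any coefficient of $E$. When $t$ increases by $1/q$, each coefficient of $\lfloor tE\rfloor$ increases by at most one. Since $z(F)<\infty$, the zeros of $F$ near the point $\gamma(0)$ lie in $x_0=0$. So $(x_0/x_n){\cal J}_t\subseteq{\cal J}_{t+1/q}$ near that point, and $o(t+1/q)\le o(t)+\nu$. Thus $o(0),o(1/q),\ldots,o(n)$ climbs from $0$ to at least $D$ in steps of size at most $\nu$. The result follows. \ep

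For an integer $\rho\ge1$, put
\begin{equation}\label{ctheta}
c_\rho:=\binom{\rho+d-1}{d},\qquad \theta_\rho:=L+n\binom{nd+\rho}{\rho}.
\end{equation}

\begin{Proposition}\label{prop-contact}
Let $F\in R_d^n$ with $z(F)<\infty$. Suppose that $F$ has an admissible space whose image in $S_d^n$ has codimension at most $c_\rho$. Then $\ord F(\gamma)\le\theta_\rho\ord\gamma_0$ for every arc $\gamma$ at infinity.
\end{Proposition}

\pf We may assume $D>\nu$ and use Proposition \ref{prop-Q}. The sum $Q:=\bigoplus_kQ_k$ is a graded quotient of the $R$-module $R^n$, with $x_i$ acting by $\gamma_i$. So $Q/x_0Q$ is an $S$-module generated by $n$ elements of degree zero. It has a filtration with $n$ cyclic quotients, each of dimension at most $c_\rho$ in degree $d$. By Lemma \ref{lem-mg} (i),
$$\dim Q_k-\dim Q_{k-1}\le\dim(Q/x_0Q)_k\le n\binom{\rho+k-1}{k},\qquad k\ge d.$$
Now $\dim Q_{d-1}\le L$ and $\sum_{k=0}^{nd}\binom{\rho+k-1}{k}=\binom{nd+\rho}{\rho}$. Summing over $d\le k\le nd$ gives $\dim Q_{nd}\le\theta_\rho-1$. On the other hand, $\ell$ has a unit entry, so Lemma \ref{lem-mult} gives $\dim Q_{nd}\ge D/\nu-1$. \ep

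Such a bound limits the number of solutions lost at infinity.

\begin{Proposition}\label{prop-loss}
Let $F$ be a completion of $T\ne0$ with $z(F)<\infty$. Suppose that $\theta\ge d$ and that $\ord F(\gamma)\le\theta\ord\gamma_0$ for every arc at infinity. Then
$$z(F)\ge d^n-\theta\,(d^{n-1}-\deg T).$$
\end{Proposition}

\pf Take $\mu$ and $E$ as in the proof of Lemma \ref{lem-mult}, with $\mu$ an isomorphism outside the zeros of $F$. Let $H$ be the pullback of the hyperplane class. The class $M:=dH-E$ is the pullback of a hyperplane under the morphism $X\to\PP^{n-1}$ defined by $F$. So $M$ is nef and $M^n=0$.

Write $E=E_0+E_\infty$, where $E_0$ lies over $\C^n$ and $E_\infty$ over $x_0=0$. Then $E_0M^{n-1}=(-1)^{n-1}E_0^n$ is the sum of the Samuel multiplicities of $\mathfrak{a}$ at the affine zeros \cite[Section 4.3]{fu}. These zeros are local complete intersections, so $E_0M^{n-1}=z(F)$.

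Write the pullback of the divisor $x_0=0$ as $\widetilde H+E_1$, where $\widetilde H$ is the strict transform. Then $\widetilde HM^{n-1}=\deg T$. Applying the hypothesis to arcs transversal to the components of $E_\infty$ at general points, we get $E_\infty\le\theta E_1$. With $\delta:=HM^{n-1}$, the equation $M^n=0$ now gives
$$z(F)=d\delta-E_\infty M^{n-1}\ge d\delta-\theta(\delta-\deg T).$$
Finally, $\delta\le d^{n-1}$, because $H$ and $M$ are nef and $dH-M$ is effective. Since $\theta\ge d$, the result follows. \ep

\section{The Topological Degree of a Tensor}

A nonsingular tensor has $\deg T=d^{n-1}$. In this section we bound $d^{n-1}-\deg T$ in families of codimension at most $c_\rho$. We fix a positive integer $\rho$ with
\begin{equation}\label{rho}
\rho^2\ge2n,\qquad 3\rho\le n-2.
\end{equation}
For $\mathbf{p}\in\C^n$, let $\partial_{\mathbf p}T\in S_{d-1}^n$ be the derivative of $T$ in the direction $\mathbf{p}$. Consider the condition
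\begin{equation}\label{polar}
\dim\{\mathbf{v}\in\C^n:\partial_{\mathbf p}T(\mathbf{v})=\mathbf{0}\}\le\rho\qquad\mbox{for all }\mathbf{p}\ne\mathbf{0}.
\end{equation}

\begin{Lemma}\label{lem-polar}
The tuples $T$ violating {\rm(\ref{polar})} form a set of codimension greater than $c_\rho$.
\end{Lemma}

\pf Put $b:=\binom{\rho+d-1}{d-1}$. Suppose that the zero set of $g_1,\ldots,g_n\in S_{d-1}$ in $\C^n$ has dimension at least $\rho+1$. Imposing the equations one at a time, we see that the dimension fails to drop at least $\rho+1$ times. At each such step, $g_i$ vanishes on a component of dimension at least $\rho+1$ of the zero set of $g_1,\ldots,g_{i-1}$. By Noether normalization, this imposes at least $b$ linear conditions on $g_i$. By Lemma \ref{lem-count}, such tuples have codimension at least $(\rho+1)b$.

For fixed $\mathbf{p}\ne\mathbf{0}$, the linear map $T\mapsto\partial_{\mathbf p}T$ is surjective. Letting $[\mathbf{p}]$ vary in $\PP^{n-1}$, we obtain codimension at least $(\rho+1)b-(n-1)$. This exceeds $c_\rho$, because $c_\rho=\rho b/d\le\rho b/2$ and $(\rho/2+1)b>\rho^2/2\ge n$. \ep

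For the rest of this section, {\em we assume that $T$ satisfies {\rm(\ref{polar})} and has an admissible space $\mathbb{V}\subseteq S_d^n$ of codimension at most $c_\rho$}. In particular $T\ne0$. Let $\mathbb{B}\subset\PP^{n-1}$ be the zero set of $T$, and put
$$\mathbb{W}:=\{g\in S_d:\ \ord g(\gamma)\ge\ord T(\gamma)\mbox{ for all arcs $\gamma$ with }T(\gamma)\ne\mathbf{0}\}.$$
This linear space contains $t_1,\ldots,t_n$, and its members vanish on $\mathbb{B}$.

\begin{Lemma}\label{lem-W}
We have $\codim\mathbb{W}\le c_\rho$ and $\dim\mathbb{B}\le\rho-1$.
\end{Lemma}

\pf As $S_d$ is finite-dimensional, finitely many arcs suffice to define $\mathbb{W}$. Let $\gamma$ be one of them, with $D:=\ord T(\gamma)\ge1$. Euler's identity gives $T'(\gamma)\gamma\equiv\mathbf{0}\pmod{s^D}$. By Lemma \ref{lem-smith} and (\ref{lift}), there is a row $\ell_\gamma$ with $\ell_\gamma(0)\neq\mathbf{0}$ and $\ell_\gamma\dot T(\gamma)\equiv0\pmod{s^D}$ for all $\dot T\in\mathbb{V}$.

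Choose $\mathbf{e}\in\C^n$ with $\ell_\gamma(0)\mathbf{e}\ne0$ for each of these arcs. Then $g\,\mathbf{e}\in\mathbb{V}$ implies $g\in\mathbb{W}$. Hence $\codim\mathbb{W}\le c_\rho$. A projective variety of dimension at least $\rho$ imposes at least $\binom{\rho+d}{d}>c_\rho$ conditions on $S_d$, so $\dim\mathbb{B}<\rho$. \ep

The next step is to require the members of $\mathbb{W}$ to vanish also on a large linear space, without creating large components through $\mathbb{B}$.

\begin{Lemma}\label{lem-Lambda}
Let $\Lambda\subset\C^n$ be a general linear subspace of codimension $2\rho+1$, and let $\mathbb{W}_\Lambda$ consist of the members of $\mathbb{W}$ vanishing on $\Lambda$. Then $\PP(\Lambda)\cap\mathbb{B}=\emptyset$, and the common zero set of $\mathbb{W}_\Lambda$ in $\PP^{n-1}$ has dimension at most $3\rho$ at every point of $\mathbb{B}$.
\end{Lemma}

\pf Let $\Lambda$ be defined by linear forms $y_0,\ldots,y_{2\rho}$. For $P=[\mathbf{p}]\in\mathbb{B}$, let $K\subset S$ be the polynomial ring generated by the linear forms vanishing at $\mathbf{p}$. Call $(y_0,\ldots,y_{2\rho})$ {\em good for $P$} if $\mathbf{p}\notin\Lambda$ and the spaces $\mathbb{W}\cap K_d$ and $K_d$ have the same restriction to $\C\mathbf{p}\oplus\Lambda$. This is a constructible condition on the pair formed by $P$ and the tuple.

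Fix $P$. We claim that the tuples which are not good for $P$ have codimension at least $\rho+1$. Those with $\mathbf{p}\in\Lambda$ have codimension $2\rho+1$. By symmetry, it remains to consider $y_0(\mathbf{p})\ne0$. Fix $y_0$ and the values $y_i(\mathbf{p})$. Then the forms
$$u_i:=y_i-\frac{y_i(\mathbf{p})}{y_0(\mathbf{p})}\,y_0,\qquad 1\le i\le2\rho,$$
range freely over $K_1$, and they define $\C\mathbf{p}\oplus\Lambda$. Let $I_i$ be the ideal of $K$ generated by $\mathbb{W}\cap K_d$ and $u_1,\ldots,u_i$. Let $\rho_i$ be the least nonnegative integer with $\dim(K/I_i)_d\le\binom{\rho_i+d-1}{d}$. By Lemma \ref{lem-W}, $\rho\ge\rho_0\ge\rho_1\ge\cdots$. If $\rho_{i-1}>0$, Lemma \ref{lem-mg} (ii) shows that $\rho_i<\rho_{i-1}$, unless $u_i$ lies in a proper closed subset determined by $u_1,\ldots,u_{i-1}$. A tuple which is not good has $\rho_{2\rho}>0$, so at most $\rho-1$ of the $2\rho$ steps are drops. The claim now follows from Lemma \ref{lem-count}.

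Since $\dim\mathbb{B}\le\rho-1$, a general tuple is good for all $P\in\mathbb{B}$ at once. Fix such a tuple and a point $P\in\mathbb{B}$. The form $a\mathbf{p}+\mathbf{v}\mapsto t_i(\mathbf{v})$ on $\C\mathbf{p}\oplus\Lambda$ is the restriction of an element of $K_d$, hence of some $w_i\in\mathbb{W}$. Then $g_i:=t_i-w_i$ belongs to $\mathbb{W}_\Lambda$, and
$$g_i(\mathbf{p}+\mathbf{v})=t_i(\mathbf{p}+\mathbf{v})-t_i(\mathbf{v}),\qquad\mathbf{v}\in\Lambda.$$
This polynomial in $\mathbf{v}$ has degree at most $d-1$, and its part of degree $d-1$ is $\partial_{\mathbf p}t_i$. So the common zeros of $g_1,\ldots,g_n$ in $\mathbf{p}+\Lambda$ have their asymptotic cone inside the set in (\ref{polar}), and therefore have dimension at most $\rho$. But $\mathbf{p}+\Lambda$ is the fiber through $P$ of the projection $\PP^{n-1}\setminus\PP(\Lambda)\to\PP^{2\rho}$. By the theorem on the dimension of fibers, the zero set of $\mathbb{W}_\Lambda$ has dimension at most $\rho+2\rho$ at $P$. \ep

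\begin{Proposition}\label{prop-degree}
Suppose that $\rho$ satisfies {\rm(\ref{rho})}, and that $T$ satisfies {\rm(\ref{polar})} and has an admissible space of codimension at most $c_\rho$. Then
$$d^{n-1}-\deg T\le 4^\rho\,e^{-(n-1-3\rho)/(2d)}\,d^{n-1}.$$
\end{Proposition}

\pf Take $\Lambda$ as in Lemma \ref{lem-Lambda}. Let $\mu:X\to\PP^{n-1}$ be a log resolution of the ideal sheaf of $T$ which is an isomorphism outside $\mathbb{B}$, composed with the blow-up of $\PP(\Lambda)$. Let $E$ be the divisor defined by that ideal, $E_\Lambda$ the exceptional divisor over $\PP(\Lambda)$, and $H$ the pullback of the hyperplane class. The divisors $E$ and $E_\Lambda$ are disjoint. Put
$$M:=dH-E,\qquad N:=dH-E_\Lambda,\qquad C:=dH-E-E_\Lambda.$$
The classes $M$ and $N$ are nef, and $M^{n-1}=\deg T$. Using arcs transversal to the components of $E$ at general points, we see that each $g\in\mathbb{W}_\Lambda$ defines a section of ${\cal O}_X(C)$.

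We first show that
\begin{equation}\label{pos}
Y\cdot C^{k-3\rho}M^{3\rho}\ge0
\end{equation}
for every irreducible closed subvariety $Y\subseteq X$ of dimension $k\ge3\rho$. We use induction on $k$, the case $k=3\rho$ being clear. If $Y$ misses $E_\Lambda$ or $E$, then $C$ agrees on $Y$ with the nef class $M$ or $N$, and (\ref{pos}) holds. Otherwise $Y$ meets both divisors, so it is contained in neither. Then $\mu(Y)$ has dimension $k>3\rho$ and meets $\mathbb{B}$. By Lemma \ref{lem-Lambda}, some $g\in\mathbb{W}_\Lambda$ does not vanish identically on $\mu(Y)$. Thus $Y\cdot C$ is represented by an effective cycle, and the induction hypothesis applies.

Put $j:=n-1-3\rho$. Since $E\cdot E_\Lambda=0$, we have $C^j=M^j+N^j-(dH)^j$. Also $N^j-(dH)^j$ is a multiple of $E_\Lambda$, and $E_\Lambda\cdot M=E_\Lambda\cdot dH$. Hence (\ref{pos}) for $Y=X$ reads
$$0\le C^jM^{3\rho}=\deg T+N^j(dH)^{3\rho}-d^{n-1}.$$
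Now $N=(d-1)H+(H-E_\Lambda)$, where $H-E_\Lambda$ is the pullback of a hyperplane of $\PP^{2\rho}$. The number $(H-E_\Lambda)^iH^{n-1-i}$ is $1$ for $i\le2\rho$ and $0$ otherwise. Therefore
$$d^{n-1}-\deg T\le d^{3\rho}\sum_{i\le2\rho}\binom{j}{i}(d-1)^{j-i}\le d^{3\rho}\,4^\rho\Bigl(d-\frac12\Bigr)^j\le4^\rho e^{-j/(2d)}d^{n-1},$$
where the second inequality uses $1\le4^\rho2^{-i}$ for $i\le 2\rho$. \ep

\section{Solvability Outside a Set of Large Codimension}

We now combine the two estimates, first with $\rho$ as a free parameter.

\begin{Theorem}\label{thm-rho}
Let $m\ge3$, let $\rho$ satisfy {\rm(\ref{rho})}, and let $c_\rho$, $\theta_\rho$ be as in {\rm(\ref{ctheta})}. Put
$$\eta:=d^{-1}\theta_\rho\,4^\rho\,e^{-(n-1-3\rho)/(2d)}.$$
Then the tensors with $\sol({\cal T})<(1-\eta)d^n$ form a set of codimension greater than $c_\rho$ in $\mathbb{T}(\C^n,m)$, or the empty set.
\end{Theorem}

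\pf Suppose not. By Proposition \ref{prop-basic} (ii), there is an irreducible locally closed set $\mathbb{Y}$ of tuples $F$ with $z(F)<(1-\eta)d^n$, such that the closure $\mathbb{Y}'$ of its image in $S_d^n$ has codimension at most $c_\rho$.

Take a very general $F\in\mathbb{Y}$. Its image $T$ is very general in $\mathbb{Y}'$. By Lemma \ref{lem-adm}, the tangent spaces of $\mathbb{Y}$ at $F$ and of $\mathbb{Y}'$ at $T$ are admissible for $F$ and $T$, respectively. By generic smoothness, the first maps onto the second, which has codimension at most $c_\rho$. By Lemma \ref{lem-polar}, $T$ satisfies (\ref{polar}). So Propositions \ref{prop-contact}, \ref{prop-loss} and \ref{prop-degree} all apply, and give
$$z(F)\ge d^n-\theta_\rho(d^{n-1}-\deg T)\ge(1-\eta)d^n.$$
This contradicts the choice of $\mathbb{Y}$. \ep

\begin{Theorem}\label{thm-main}
Fix $m\ge3$, and put $d=m-1$ and $\rho=\lfloor n/(100\,d\ln d)\rfloor$. For all sufficiently large $n$, there is a closed set $\mathbb{X}\subset\mathbb{T}(\C^n,m)$ with the following properties.
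\begin{itemize}
\item[(i)] Every tensor in $\mathbb{X}$ is singular, and $\codim\mathbb{X}>\binom{\rho+d-1}{d}$.
\item[(ii)] If ${\cal T}\notin\mathbb{X}$, then every system {\rm(\ref{sys})} has at least $(1-e^{-n/(3d)})\,d^n$ solutions in $\C^n$, counted with multiplicity (possibly infinitely many).
\end{itemize}
Moreover, for these $n$,
\begin{equation}\label{two}
\binom{\rho+d-1}{d}<\codim\{{\cal T}:\sol({\cal T})=0\}\le\binom{n+d-1}{d}-n+1.
\end{equation}
In particular, this codimension is $\Theta(n^{m-1})$, with constants depending only on $m$.
\end{Theorem}

\pf Put $\alpha:=1/(100\,d\ln d)$. Condition (\ref{rho}) holds for large $n$. The function $x\mapsto(e(1+nd/x))^x$ is increasing, so
$$\binom{nd+\rho}{\rho}\le\bigl(e(1+nd/\rho)\bigr)^\rho\le\bigl(e(1+d/\alpha)\bigr)^{\alpha n}.$$
Since $d\ge2$, we also have
$$4e^{3/(2d)}\cdot e(1+d/\alpha)\le25\,d/\alpha=2500\,d^2\ln d\le d^{15}.$$
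Hence the number $\eta$ of Theorem \ref{thm-rho} satisfies
$$\eta\le(L+n)\,d^{15\alpha n}\,e^{-n/(2d)}=(L+n)\,e^{-0.35\,n/d}.$$
As $L$ is a polynomial in $n$, we get $\eta\le e^{-n/(3d)}$ for large $n$.

Let $\mathbb{X}$ be the closure of $\{{\cal T}:\sol({\cal T})<(1-\eta)d^n\}$. Then (ii) holds, and (i) follows from Proposition \ref{prop-basic} (i) and Theorem \ref{thm-rho}. The set $\mathbb{X}$ contains every tensor with $\sol({\cal T})=0$, which gives the lower bound in (\ref{two}). The upper bound is Proposition \ref{prop-basic} (iii). The two bounds are asymptotic to $\alpha^dn^d/d!$ and $n^d/d!$. \ep

\section{An Application: Prescribed Entries and Null Vectors}

One null vector is enough to make the E-determinant vanish. Theorem \ref{thm-main} allows many of them.

\begin{Corollary}\label{cor-app}
For every $m\ge3$ there is $\kappa_m>0$ such that the following holds for all sufficiently large $n$. Let $\mathbb{Y}$ be either
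\begin{itemize}
\item[(i)] the set of tensors in which at most $\kappa_mn^{m-1}$ chosen entries have arbitrarily prescribed values; or
\item[(ii)] the set of tensors with ${\cal T}\mathbf{u}_1^{m-1}=\cdots={\cal T}\mathbf{u}_k^{m-1}=\mathbf{0}$, where $k\le\kappa_mn^{m-2}$ and $\mathbf{u}_1,\ldots,\mathbf{u}_k\in\C^n$ are arbitrary.
\end{itemize}
Then a general ${\cal T}\in\mathbb{Y}$ satisfies $\sol({\cal T})\ge(1-e^{-n/(3d)})\,d^n$.
\end{Corollary}

\pf In both cases $\mathbb{Y}$ is an affine subspace of codimension at most $\kappa_mn^{m-1}$. Take $0<\kappa_m<(100\,d\ln d)^{-d}/d!$. Then, for large $n$, $\mathbb{Y}$ is not contained in the set $\mathbb{X}$ of Theorem \ref{thm-main}. \ep

\section{Final Remarks}

For fixed order $m\ge3$, we have found the order of growth of the codimension of the set of leading tensors which admit an unsolvable system. The following questions are not settled here.
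\begin{itemize}
\item The two sides of (\ref{two}) differ by a large factor depending on $m$. Is the upper bound, which comes from linearly dependent leading forms, exact for large $n$?
\item For fixed $n\ge3$ and large $m$, Corollary \ref{cor-gen} gives only codimension at least two. Does the codimension tend to infinity with $m$?
\item Does every singular tensor admit an unsolvable system when $n=2$ and $m\ge4$, or when $(m,n)=(3,3),(3,4),(4,3)$?
\item Our proofs give no equations for $\mathbb{X}$. An explicit test showing $\sol({\cal T})\ge1$ for a given singular tensor would be useful. By Corollary \ref{cor-gen} and Remark \ref{rmk-gen}, the projective zero scheme of ${\cal T}\mathbf{x}^{m-1}$ alone does not decide this.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bh} W. Bruns and J. Herzog, {\em Cohen--Macaulay Rings}, revised edition, Cambridge University Press, 1998.

\bibitem{dtz} M. L. Do\u{g}an, E. Tsigaridas and Z. Zafeirakopoulos, Resultant multiplicity via projective degrees and applications to tensor eigenvalues, arXiv:2609.01268, 2026.

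\bibitem{el} L. Ein and R. Lazarsfeld, A geometric effective Nullstellensatz, {\em Invent. Math.} 137 (1999) 427--448.

\bibitem{elsv} L. Ein, R. Lazarsfeld, K. E. Smith and D. Varolin, Jumping coefficients of multiplier ideals, {\em Duke Math. J.} 123 (2004) 469--506.

\bibitem{eh} B. El Hilany, Counting isolated points outside the image of a polynomial map, arXiv:1909.08339, 2019.

\bibitem{fu} W. Fulton, {\em Intersection Theory}, second edition, Springer, 1998.

\bibitem{g1} M. Green, Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann, in: {\em Algebraic Curves and Projective Geometry}, Lecture Notes in Math. 1389, Springer, 1989, 76--86.

\bibitem{g2} M. Green, Components of maximal dimension in the Noether--Lefschetz locus, {\em J. Differential Geom.} 29 (1989) 295--302.

\bibitem{hhlq} S. Hu, Z.-H. Huang, C. Ling and L. Qi, E-determinants of tensors, arXiv:1109.0348, 2011. See also: On determinants and eigenvalue theory of tensors, {\em J. Symbolic Comput.} 50 (2013) 508--531.

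\bibitem{ko} J. Koll\'ar, Sharp effective Nullstellensatz, {\em J. Amer. Math. Soc.} 1 (1988) 963--975.

\bibitem{la} R. Lazarsfeld, {\em Positivity in Algebraic Geometry I, II}, Springer, 2004.

\bibitem{lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, in: {\em Proc. IEEE CAMSAP}, 2005, 129--132.

\bibitem{mo} P. Mondal, How many zeroes? Counting the number of solutions of systems of polynomials via geometry at infinity, arXiv:1806.05346, 2018.

\bibitem{q05} L. Qi, Eigenvalues of a real supersymmetric tensor, {\em J. Symbolic Comput.} 40 (2005) 1302--1324.

\bibitem{ssz} J.-Y. Shao, H.-Y. Shan and L. Zhang, On some properties of the determinants of tensors, {\em Linear Algebra Appl.} 439 (2013) 3057--3069.

\bibitem{ts} D. Tseng, Collections of hypersurfaces containing a curve, {\em Int. Math. Res. Not.}, 2020.

\bibitem{yllh} W. Yan, C. Ling, L. Ling and H. He, Generalized tensor equations with leading structured tensors, arXiv:1810.05870, 2018.

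\end{thebibliography}

\end{document}
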